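# Superlinear convergence of a QP-free feasible method under a sharp second-order constraint qualification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study inequality constrained problems whose data have Lipschitz Hessians with a known constant $L$, and which have a strictly feasible starting point and a compact level set. We give a QP-free descent method that uses second derivatives and evaluates the data only at strictly feasible points. Suppose that an accumulation point satisfies the Fritz John second-order sufficient condition and, along one direction, a second-order Mangasarian–Fromovitz condition. Then the method converges with order $3/2$ per evaluation. It needs neither the usual Mangasarian–Fromovitz condition (MFCQ), nor strict complementarity, nor the existence of KKT multipliers.

Both the condition and the order are sharp. Take any deterministic method whose evaluations are guaranteed to be strictly feasible, and any problem with Lipschitz constant below $L$. If MFCQ fails, the order is at most $3/2$. If the second-order Mangasarian–Fromovitz condition fails, convergence is at best linear. In the latter case, even when infeasible evaluations are allowed, strictly feasible iterates can be forced to approach the solution arbitrarily slowly, on a problem with the same derivatives up to order two at that point.

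## 1. Introduction

We study the problem

$$
\min f(x)\quad\text{s.t.}\quad x\in D=\{x\in\mathbb R^n\mid G(x)\le 0\},\tag{NLP}
$$

where $G=(g_1,\dots,g_m)^T$. We write $g_0=f$, and $E=\{x\mid G(x)<0\}$ denotes the strictly feasible set. For $x\in D$ let $I(x)=\{i\ge1\mid g_i(x)=0\}$.

A point $x\in D$ is a *Fritz John point* if there is a nonzero $\lambda=(\lambda_0,\dots,\lambda_m)\ge0$ with

$$
\sum_{i=0}^m\lambda_i\nabla g_i(x)=0,\qquad \lambda_ig_i(x)=0,\quad i=1,\dots,m. \tag{1}
$$

It is a *KKT point* if one can take $\lambda_0=1$. *MFCQ* holds at $x$ if some $d$ satisfies $\nabla g_i(x)^Td<0$ for all $i\in I(x)$.

Panier, Tits and Herskovits [18] introduced a method for (NLP) that keeps its iterates in $E$ and replaces quadratic programs by linear systems. Qi and Qi [19] based such a method on the Fischer–Burmeister function. Facchinei and Lazzari [7] obtained feasible local methods that are superlinear without strict complementarity. All three papers assume that the active gradients are linearly independent.

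Zhang, Li and Zhao [24] sought to drop this assumption. For their global analysis they ask of the constraints only that $E$ be nonempty and a level set be compact. For superlinear convergence they return to linear independence, strict complementarity and conditions on the Hessian estimates, and they leave the removal of such conditions to future work. This raises the question studied here: *if only $E\ne\emptyset$ is known, what must be added about the constraints for a strictly feasible method to converge superlinearly?*

For infeasible methods nothing has to be added. Second-order sufficiency at a KKT point is enough; see Izmailov and Solodov [11], Wright [22], Fernández and Solodov [8], and also the recent paper [23]. In contrast, the published superlinear results for strictly feasible methods known to us all assume conditions that imply MFCQ. Recent global analyses of feasible methods either assume MFCQ [20] or obtain Fritz John points without it [12].

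We show that the answer is the following condition at the solution $x^*$: there are $d,w\in\mathbb R^n$ such that, for every $i\in I(x^*)$,

$$
\nabla g_i(x^*)^Td\le0,\qquad\text{and}\qquad 
\nabla g_i(x^*)^Tw+\tfrac12d^T\nabla^2g_i(x^*)d<0\ \text{ if }\ \nabla g_i(x^*)^Td=0. \tag{2}
$$

Conditions of this form were used by Ben-Tal [4], along critical directions, in the theory of optimality conditions. Here one direction suffices, and it need not be critical. MFCQ is the case $d=0$. Condition (2) also holds at a quadratic cusp, and at the vertex of a second-order cone written with smooth inequalities.

To state the results, call a method *safe* if it evaluates the data only at points of $E$, on every problem of its class. Let $y^0,y^1,\dots$ be its evaluation points, and put

$$
r_j=\min_{l\le j}\|y^l-x^*\|. \tag{3}
$$

The method has *order at least $\nu>1$ per evaluation* if $r_j\le C\theta^{\nu^j}$ for some $C$ and some $\theta\in(0,1)$. For problems with $L$-Lipschitz Hessians and a compact level set, we prove the following.

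- There is a safe QP-free descent method whose accumulation points are all Fritz John points. If one of them satisfies (2) and the Fritz John second-order sufficient condition, the iterates converge to it with Q-order at least $9/4$. Each late iteration makes two evaluations, so the order per evaluation is at least $3/2$ (Theorems 4.2 and 5.3).
- On *every* problem with Lipschitz constant below $L$, failure of MFCQ limits all deterministic safe methods to order $3/2$, and failure of (2) limits them to linear convergence (Corollary 6.3).
- Suppose that (2) fails at a point of the closure of $E$. Then any deterministic method, safe or not, can be made to approach that point arbitrarily slowly through strictly feasible points, by changing only higher-order terms of the constraints (Theorem 6.4).

Under the same sufficient condition, we also determine the best order of safe methods that use derivatives up to any order $p\ge2$ when MFCQ fails (Theorem 6.5). The method attaining that order is local and is not QP-free.

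Section 2 states the algorithm and Section 3 shows that it is well defined. Sections 4 and 5 treat global and superlinear convergence. Section 6 contains the lower bounds, Section 7 gives examples, and Section 8 concludes.

## 2. Algorithm

Let $L>0$ be a Lipschitz constant of $\nabla^2g_0,\dots,\nabla^2g_m$. An *evaluation* at $z$ returns the values, gradients and Hessians of these functions at $z$. It determines the models

$$
q_i^z(y)=g_i(z)+\nabla g_i(z)^T(y-z)+\tfrac12(y-z)^T\nabla^2g_i(z)(y-z),\qquad
\bar q_i^z(y)=q_i^z(y)+\tfrac L6\|y-z\|^3,
$$

and the set

$$
C(z)=\{y\mid \bar q_i^z(y)<0,\ i=1,\dots,m\}.
$$

Guaranteeing feasibility through upper models is the idea of the moving balls method [3] and of its higher-order version [15].

Given $z$, a threshold $\eta>0$ and $S\subset\{1,\dots,m\}$, define $B(S)\subset S$ as follows. Scan $S$ in increasing order, and keep $i$ if the distance from $\nabla g_i(z)$ to the span of the gradients already kept exceeds $\eta$.

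A *probe* is a triple $\omega=(\eta,d,w)\in(0,1)\times\mathbb R^n\times\mathbb R^n$. It is a guess of a suitable threshold and of the vectors in (2).

**Procedure 2.1** (local step from $z$ with probe $\omega$).

(1) Put $I=\{i\ge1\mid g_i(z)\ge-\eta\}$ and $J=B(I)$. Let $A$ have the columns $\nabla g_j(z)$, $j\in J$, and let $P$ be the orthogonal projector onto the null space of $A^T$. Put

$$
K=\{i\in I\cup\{0\}\mid \|P\nabla g_i(z)\|\le\eta\}.
$$

For $i\in K$ set

$$
(c_{ij})_{j\in J}=(A^TA)^{-1}A^T\nabla g_i(z),\qquad W_i=\nabla^2g_i(z)-\sum_{j\in J}c_{ij}\nabla^2g_j(z).
$$

Let $s=s_\omega(z)$ be the least squares solution of the linear system

$$
\nabla g_j(z)^Ts=-g_j(z)\quad(j\in J),\qquad PW_is=-P\nabla g_i(z)\quad(i\in K). \tag{4}
$$

We regard $s_\omega(z)$ as defined only if (4) has full column rank.

(2) Put $\hat x=z+s$, $t=\|s\|^{3/2}$ and $J'=B(\{i\in I\mid\nabla g_i(z)^Td\ge-\eta\})$. Let $\hat A$ have the columns $\nabla q_j^z(\hat x)$ and let $\hat q$ have the entries $q_j^z(\hat x)$, $j\in J'$. Solve

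$$
\begin{bmatrix}I_n&\hat A\\ \hat A^T&0\end{bmatrix}
\begin{bmatrix}u\\ \mu\end{bmatrix}=
\begin{bmatrix}td\\-\hat q\end{bmatrix}. \tag{5}
$$

(3) Put $T_\omega(z)=\hat x+u+t^2w$.

The step *succeeds* if $s$ is defined and nonzero, (5) is nonsingular, and $T_\omega(z)\in C(z)$. If $J=\emptyset$ we take $P=I_n$, and if $J'=\emptyset$ we take $u=td$.

**Algorithm 2.2.**

*Step 0. Initialization.* Choose $x^0\in E$, positive integers $N_k\to\infty$, and a sequence of probes that is dense in $(0,1)\times\mathbb R^{2n}$. Let $\omega$ be its first term and set $k=0$.

*Step 1. Safeguard step.* If $\nabla f(x^k)=0$, stop. Otherwise form the vectors

$$
b_0=(\nabla f(x^k),0),\qquad b_i=(\nabla g_i(x^k),g_i(x^k)),\quad i=1,\dots,m,
$$

in $\mathbb R^{n+1}$. Start from $v=0$ and repeat at most $N_k$ times: if $b_i^Tv\le1$ for some $i\ge0$, add one such $b_i$ to $v$.

If some $b_i^Tv\le1$ remains, set $\tilde x^k=x^k$ and $\Delta_k=0$. Otherwise let $\alpha$ be the first of $1,\frac12,\frac14,\dots$ for which $\tilde x^k=x^k-\alpha(v_1,\dots,v_n)^T$ satisfies

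$$
\tilde x^k\in C(x^k),\qquad \Delta_k:=f(x^k)-\bar q_0^{x^k}(\tilde x^k)\ge\frac\alpha2+\|\tilde x^k-x^k\|^3. \tag{6}
$$

*Step 2. Two local steps.* Compute $z^1=T_\omega(x^k)$ and then $z^2=T_\omega(z^1)$. Evaluate at a new point only if the step that produced it has succeeded, and abandon the trial at the first failure.

The trial is *accepted* if both steps succeed, $s_\omega(z^2)$ is defined, and $\sigma_k=\|s_\omega(x^k)\|$ satisfies

$$
\begin{aligned}
&\text{(a)}\ \ f(z^2)\le f(x^k)-\sigma_k^3, &\qquad&\text{(b)}\ \ \|z^2-x^k-s_\omega(x^k)\|\le\sigma_k/2,\\
&\text{(c)}\ \ \|s_\omega(z^2)\|\le\sigma_k^{9/4}/\eta, &&\text{(d)}\ \ \Delta_k\le\sigma_k^{1/2}.
\end{aligned} \tag{7}
$$

*Step 3. Update.* If the trial is accepted, set $x^{k+1}=z^2$ and keep $\omega$. Otherwise set $x^{k+1}=\tilde x^k$, evaluate there, and replace $\omega$ by the next probe. Increase $k$ by one and return to Step 1.

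**Remark 2.3.** System (4) locates the solution by imposing every linear relation among the active gradients and $\nabla f$, so no multiplier has to be selected. It is related to the treatment of rank deficiency in [11] and to deflation [13].

The point $\hat x$ may be infeasible and is not evaluated. The methods of [18,19,24] recover feasibility by a displacement of size $o(\|s\|^2)$. We use a much larger displacement $td$, of size $\|s\|^{3/2}$, together with a term $t^2w$ of size $\|s\|^3$.

Step 1 applies the relaxation, or perceptron, method [1,17] to a system of Topkis–Veinott type [21]. It makes no evaluation. Apart from orthogonalizations, an iteration solves at most five linear systems.

## 3. Implementation of the algorithm

The following assumptions are in force in Sections 3–5.

**(A1)** $x^0\in E$, and $D\cap\{x\mid f(x)\le f(x^0)\}$ is compact.

**(A2)** The functions $g_0,\dots,g_m$ are twice differentiable, and their Hessians are Lipschitz on $\mathbb R^n$ with the known constant $L$.

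**Lemma 3.1.** *For all $y,z\in\mathbb R^n$ and $i\ge0$,*

$$
g_i(y)\le\bar q_i^z(y)\le g_i(y)+\tfrac L3\|y-z\|^3. \tag{8}
$$

*Hence $C(z)$ is an open subset of $E$, and it contains $z$ if $z\in E$.*

**Proof.** Taylor's formula gives $|g_i(y)-q_i^z(y)|\le\frac L6\|y-z\|^3$. ∎

**Lemma 3.2.** *Algorithm 2.2 is well defined and evaluates only at points of $E$. Moreover,*

$$
f(x^{k+1})\le f(x^k)-\tfrac8{27}\|x^{k+1}-x^k\|^3. \tag{9}
$$

**Proof.** Suppose that $x^k\in E$. If the line search is reached, then $b_0^Tv>1$ and $\Delta_k=\alpha b_0^Tv+O(\alpha^2)$. Since $C(x^k)$ is a neighbourhood of $x^k$, (6) holds for small $\alpha$.

Every new evaluation point belongs to $C(z)$ for an earlier evaluation point $z$, so it lies in $E$.

If $x^{k+1}=\tilde x^k$, then (8) gives $f(x^k)-f(x^{k+1})\ge\Delta_k\ge\|x^{k+1}-x^k\|^3$. If the trial is accepted, then $\|x^{k+1}-x^k\|\le\frac32\sigma_k$ by (7b), and (9) follows from (7a). ∎

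If the algorithm stops, it does so at a KKT point. From now on we assume that it does not stop.

## 4. Global convergence

By (A1) and (9), $\{x^k\}$ is bounded, $\{f(x^k)\}$ converges monotonically, and $x^{k+1}-x^k\to0$.

**Lemma 4.1.** *Suppose that $\bar x\in D$ is not a Fritz John point. Then there is $\bar\Delta>0$ such that $\Delta_k\ge\bar\Delta$ whenever $k$ is large and $x^k$ is close to $\bar x$.*

**Proof.** Since $G(\bar x)\le0$ and (1) fails, the convex hull of the vectors $b_i$ formed at $\bar x$ does not contain $0$. Hence there are a unit vector $\bar v$ and constants $\beta,R>0$ such that $b_i^T\bar v\ge\beta$ and $\|b_i\|\le R$ for all $i$, at all points near $\bar x$.

After $N$ additions in Step 1 we have $v^T\bar v\ge N\beta$ and $\|v\|^2\le N(2+R^2)$. Thus $N\le(2+R^2)/\beta^2$. For large $k$ the loop therefore ends with $b_i^Tv>1$ for all $i$, and $v$ is bounded independently of $k$.

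For $0<\alpha\le1$ and a constant $C$ independent of $k$, it follows that

$$
\bar q_i^{x^k}(\tilde x^k)\le(1+\alpha v_{n+1})g_i(x^k)-\alpha+C\alpha^2\quad(i\ge1),\qquad \Delta_k\ge\alpha-C\alpha^2 .
$$

So (6) holds for all $\alpha$ below a fixed positive number. The selected $\alpha$ is bounded away from zero, and $\Delta_k\ge\alpha/2$. ∎

**Theorem 4.2.** *Under (A1) and (A2), every accumulation point of $\{x^k\}$ is a Fritz John point. It is a KKT point if MFCQ holds there.*

**Proof.** If an accumulation point is not a Fritz John point, then $\Delta_k\ge\bar\Delta>0$ for infinitely many $k$. At such an iteration, $f$ decreases by at least $\bar\Delta$ if the trial is rejected. If the trial is accepted, (7a) and (7d) give a decrease of at least $\bar\Delta^6$. This contradicts the convergence of $\{f(x^k)\}$. Under MFCQ, (1) forces $\lambda_0>0$. ∎

The KKT conclusion cannot be obtained from (A1) without a further condition on the constraints, although it is stated that way in [24, Theorem 4.5]. Example 7.1 satisfies (A1) and has no KKT point.

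## 5. Superlinear convergence

Fix $x^*\in D$ and write $I^*=I(x^*)$, $a_i=\nabla g_i(x^*)$ and $H_i=\nabla^2g_i(x^*)$. We use two more assumptions.

**(A3)** There is $c>0$ such that, for all $x$ near $x^*$,

$$
\max\{f(x)-f(x^*),\,g_1(x),\dots,g_m(x)\}\ge c\|x-x^*\|^2 .
$$

**(A4)** Condition (2) holds for some $d,w\in\mathbb R^n$.

Assumption (A3) is the growth form of the Fritz John second-order sufficient condition, in which the multiplier may depend on the critical direction; see [6]. It follows from the usual second-order sufficient condition at a KKT pair.

Let $\eta^*$ be the smallest positive number among $1$, the values $|g_i(x^*)|$ for $i\ge1$, and the distances from $a_i$ to $\operatorname{span}\{a_j\mid j\in S\}$ for $i\ge0$ and $S\subset\{1,\dots,m\}$. Let $B^*(S)$ be the set $B(S)$ formed at $x^*$ with threshold zero.

In the next two lemmas $r=\|z-x^*\|$, and $z$ need not be feasible.

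**Lemma 5.1.** *Assume (A3), and let $0<2\eta_1<\eta^*$. For $\eta\in[\eta_1,2\eta_1]$ and small $r$, we have $I=I^*$ and $B(S)=B^*(S)$ for all $S\subset I^*$. Moreover, $s_\omega(z)$ is defined and*

$$
z+s_\omega(z)-x^*=O(r^2), \tag{10}
$$

*uniformly in $\omega$.*

**Proof.** Continuity gives $I=I^*$. The distance from a vector to the span of a linearly independent family depends continuously on all the vectors. Induction along the scan therefore gives $B(S)=B^*(S)$. Similarly,

$$
K=\{i\in I^*\cup\{0\}\mid a_i\in\operatorname{span}\{a_j\mid j\in J\}\}\supset I^* .
$$

Let $P^*$, $c_{ij}^*$ and $W_i^*$ be the values of $P$, $c_{ij}$ and $W_i$ at $x^*$. Then $a_i=\sum_jc^*_{ij}a_j$ for $i\in K$.

We first show that (4) has full column rank at $x^*$. Suppose that $h\ne0$ satisfies $a_j^Th=0$ for $j\in J$ and $P^*W_i^*h=0$ for $i\in K$. Since $P^*h=h$, we have $a_i^Th=0$ and $h^TW_i^*h=0$ for $i\in K$. Choose $h'$ with $a_j^Th'=-\frac12h^TH_jh$ for $j\in J$. Then

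$$
a_i^Th'+\tfrac12h^TH_ih=\tfrac12h^TW_i^*h=0,\qquad i\in K. \tag{11}
$$

If $0\notin K$, then $P^*a_0\ne0$. In that case choose the sign of $h$ so that $a_0^Th\le0$, and add a multiple of $P^*a_0$ to $h'$ so that $a_0^Th'+\frac12h^TH_0h=0$. These changes preserve (11).

In either case the maximum in (A3) is at most $O(\tau^3)$ at $x^*+\tau h+\tau^2h'$ as $\tau\downarrow0$. This contradicts (A3). Hence the smallest singular value of (4) is bounded away from zero near $x^*$.

It remains to show that $s^*=x^*-z$ has residual $O(r^2)$ in (4). For the equations indexed by $J$ this is Taylor's formula. For $i\in K$ put $\ell=g_i-\sum_jc_{ij}g_j$, with the coefficients frozen at $z$. Then

$$
P(\nabla g_i(z)+W_is^*)=P(\nabla\ell(z)+\nabla^2\ell(z)s^*)=P\nabla\ell(x^*)+O(r^2)
=\sum_{j\in J}(c^*_{ij}-c_{ij})Pa_j+O(r^2).
$$

Here $c_{ij}^*-c_{ij}=O(r)$ and $Pa_j=P(a_j-\nabla g_j(z))=O(r)$. This proves (10). ∎

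**Lemma 5.2.** *Assume (A3) and (A4). There are a nonempty open set $\Omega$ of probes and constants $\bar r,c_1,c_2>0$ with the following property. If $\omega\in\Omega$ and $0<r\le\bar r$, then the local step from $z$ succeeds, (10) holds, and*

$$
c_1r^{3/2}\le\|T_\omega(z)-x^*\|\le c_2r^{3/2},\qquad 2c_2^{5/2}\le1/\eta. \tag{12}
$$

**Proof.** *Choice of $\Omega$.* Let $(d^*,w^*)$ satisfy (2). We may assume that $d^*\neq0$. This is clear if $I^*=\emptyset$. If $I^*\ne\emptyset$ and $d^*=0$, then $w^*\neq 0$ and we use the pair $(w^*,0)$.

Put $I_0=\{i\in I^*\mid a_i^Td^*=0\}$ and $J_0=B^*(I_0)$. Let $P_0$ be the orthogonal projector onto $\{a_i\mid i\in I_0\}^\perp$, so that $P_0d^*=d^*$. For $i\in I_0$ write $a_i=\sum_{j\in J_0}\beta_{ij}a_j$, and set

$$
C_0=\frac L6\max_{i\in I_0}\sum_{j\in J_0}|\beta_{ij}|,
$$

with $C_0=0$ if $I_0=\emptyset$. After replacing $(d^*,w^*)$ by $(\tau d^*,\tau^2w^*)$ with $\tau$ large, we have

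$$
a_i^Tw^*+\tfrac12d^{*T}H_id^*<-C_0-L,\qquad i\in I_0 .
$$

Put $c_1=\|d^*\|/2$ and $c_2=2\|d^*\|$. Choose $\eta_1>0$ such that $2\eta_1<\eta^*$, $4\eta_1c_2^{5/2}\le1$, and $a_i^Td^*<-4\eta_1$ for $i\in I^*\setminus I_0$.

Let $\Omega$ be the product of $(\eta_1,2\eta_1)$ with a bounded open neighbourhood of $(d^*,w^*)$. Write $\bar d=P_0d$. We take the neighbourhood so small that $\frac23\|d^*\|\le\|\bar d\|\le\frac32\|d^*\|$ on it, and

$$
\begin{aligned}
&|a_i^Td|\le\eta_1/2,\qquad a_i^Tw+\tfrac12\bar d^TH_i\bar d\le-C_0-L &&(i\in I_0),\\
&a_i^Td\le-3\eta_1,\qquad a_i^T\bar d\le-3\eta_1 &&(i\in I^*\setminus I_0).
\end{aligned} \tag{13}
$$

All estimates below are uniform on $\Omega$.

*Position of the new point.* By Lemma 5.1, $e=\hat x-x^*=O(r^2)$. Hence $\|s\|=r+O(r^2)$, so $s\ne0$ and $t^2=r^3+O(r^4)$. By (13) and Lemma 5.1, $J'=J_0$ for small $r$. For $j\in J_0$, Taylor's formula gives

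$$
\nabla q_j^z(\hat x)=a_j+O(r^2),\qquad |q_j^z(\hat x)-a_j^Te|\le\tfrac L6r^3+O(r^4). \tag{14}
$$

Thus (5) is nonsingular and $u=t\bar d+O(r^2)$. The vector $h=T_\omega(z)-x^*$ satisfies

$$
h=e+u+t^2w=r^{3/2}\bar d+O(r^2). \tag{15}
$$

Together with the choice of $\eta_1$, this proves (12).

*Strict feasibility.* The second block of (5) states that $q_j^z(\hat x)+\nabla q_j^z(\hat x)^Tu=0$ for $j\in J_0$. By (14) and $u=O(r^{3/2})$, it gives $|a_j^T(e+u)|\le\frac L6r^3+O(r^{7/2})$. Therefore

$$
|a_i^T(e+u)|\le C_0r^3+O(r^{7/2}),\qquad i\in I_0 .
$$

Using (13) and (15), we obtain for $i\in I_0$

$$
\begin{aligned}
g_i(x^*+h)&=a_i^Th+\tfrac12h^TH_ih+O(\|h\|^3)\\
&\le r^3\big(C_0+a_i^Tw+\tfrac12\bar d^TH_i\bar d\big)+O(r^{7/2})\le-Lr^3+O(r^{7/2}).
\end{aligned}
$$

For $i\in I^*\setminus I_0$, (13) and (15) give $g_i(x^*+h)\le-3\eta_1r^{3/2}+O(r^2)$. The inactive constraints stay below a negative constant.

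Finally, $\frac L3\|T_\omega(z)-z\|^3=\frac L3r^3+O(r^{7/2})$. The upper bound in (8) now shows that $T_\omega(z)\in C(z)$ for small $r$. ∎

**Theorem 5.3.** *Assume (A1) and (A2). Let $x^*$ be an accumulation point of $\{x^k\}$ at which (A3) and (A4) hold. Then $x^k\to x^*$. For all large $k$ the trial is accepted, the iteration makes exactly two evaluations, and*

$$
\|x^{k+1}-x^*\|\le C\|x^k-x^*\|^{9/4}
$$

*for a constant $C$. In particular, the order per evaluation is at least $3/2$.*

**Proof.** We have $f(x^k)\downarrow f(x^*)$. By (A3) there is $\rho>0$ such that

$$
f(x)-f(x^*)\ge c\|x-x^*\|^2\qquad\text{for } x\in D,\ \|x-x^*\|\le\rho. \tag{16}
$$

For large $k$ the steps are shorter than $\rho/2$, and $f(x^k)-f(x^*)<c\rho^2/4$. If such an iterate is within $\rho/2$ of $x^*$, the next one is within $\rho$, and hence within $\rho/2$ by (16). So the iterates eventually stay in this ball, and (16) gives $x^k\to x^*$. Also $x^k\ne x^*$, since otherwise $x^k$ would be an interior local minimizer and the algorithm would stop.

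We claim that the trial is accepted whenever $k$ is large and $\omega\in\Omega$. Put $r=\|x^k-x^*\|$. By Lemma 5.2, both local steps succeed, $s_\omega(z^2)$ is defined, and

$$
\sigma_k=r+O(r^2),\qquad\|z^2-x^*\|\le c_2^{5/2}r^{9/4},\qquad\|s_\omega(z^2)\|=(1+o(1))\|z^2-x^*\| .
$$

By (16), $f(x^k)-f(z^2)\ge cr^2-O(r^{9/4})$, which gives (7a). The left side of (7b) is $O(r^2)$, and (7c) follows from $2c_2^{5/2}\le1/\eta$. If (7d) failed, the algorithm would set $x^{k+1}=\tilde x^k$, and then

$$
\sigma_k^{1/2}<\Delta_k\le f(x^k)-f(x^{k+1})\le f(x^k)-f(x^*)=O(r).
$$

This is impossible for small $r$, so the claim holds.

Every tail of the sequence of probes meets $\Omega$. If the probe changed infinitely often, a probe in $\Omega$ would be taken at a late iteration, and by the claim it would be kept for ever. Hence all late trials are accepted with one fixed probe, which need not belong to $\Omega$.

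For these iterations, (7a) gives $\sigma_k\to0$, while (7c) and (7b) give

$$
\sigma_{k+1}\le\sigma_k^{9/4}/\eta,\qquad \tfrac12\sigma_k\le\|x^{k+1}-x^k\|\le\tfrac32\sigma_k .
$$

Thus $\sum_{l>k}\sigma_l=o(\sigma_k)$, and $\frac14\sigma_k\le\|x^k-x^*\|\le2\sigma_k$ for large $k$. The stated rate follows. ∎

**Remark 5.4.** The theorem does not bound the time needed to find a suitable probe. Deciding whether (A4) holds is already NP-hard. Indeed, for the constraints $x\ge0$, $x^TQx\le0$ at $x^*=0$, it holds exactly when $Q$ is not copositive, and that problem is NP-complete [14]. Independent random probes with a positive density may be used, since they are dense with probability one.

**Remark 5.5.** If infeasible evaluations are allowed, the same lemmas give local quadratic convergence. Fix $\omega\in\Omega$ and iterate $\zeta^{j+1}=\zeta^j+s_\omega(\zeta^j)$ from a point near $x^*$. Unless some $\zeta^j$ equals $x^*$, the points $T_\omega(\zeta^j)$ are strictly feasible, and they converge Q-quadratically by (10) and (12).

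## 6. Necessity of the constraint qualification and optimality of the order

For $p\ge1$, let $\mathcal P(p,L)$ be the class of problems that satisfy (A1) and whose functions $g_0,\dots,g_m$ have $L$-Lipschitz $p$th derivatives on $\mathbb R^n$.

A *method* on this class starts at $y^0=x^0$. It chooses $y^{j+1}$ as an arbitrary deterministic function of $y^0,\dots,y^j$ and of the derivatives of the data of orders $0,\dots,p$ at these points. Memory and arithmetic are unlimited. A method that stops is regarded as repeating its last point. The method is *safe* if all $y^j$ lie in $E$ for every problem in the class. By Lemma 3.2, Algorithm 2.2 is safe on $\mathcal P(2,L)$.

Let $x^*\in D$ with $I^*\ne\emptyset$, and define

$$
\delta(x)=-\max_{i\ge1}g_i(x),\qquad\Theta(r)=\max\{\delta(x)\mid\|x-x^*\|\le r\}\ge0 .
$$

Thus $\Theta(r)$ is the largest common slack of the constraints within distance $r$ of $x^*$. If (A4) holds, the arc $x^*+\tau d+\tau^2w$ shows that $\Theta(r)$ is at least a positive multiple of $r^2$ for small $r$. The next lemma shows that there is no intermediate behaviour between $r^2$ and $r^3$.

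**Lemma 6.1.**

(1) *If the gradients are locally Lipschitz and MFCQ fails at $x^*$, then $\Theta(r)=O(r^2)$.*

(2) *If the Hessians are locally Lipschitz and (A4) fails at $x^*$, then $\Theta(r)=O(r^3)$.*

**Proof.** (1) By Gordan's theorem there are $\lambda_i\ge0$, $i\in I^*$, with $\sum\lambda_i=1$ and $\sum\lambda_ia_i=0$. Hence $\delta(x)\le-\sum\lambda_ig_i(x)=O(\|x-x^*\|^2)$.

(2) It suffices to consider points $x^*+h\in E$. For these, $\max\{a_i^Th,0\}=O(\|h\|^2)$ for all $i\in I^*$. By Hoffman's error bound [10], the distance from $h$ to the cone $\{d\mid a_i^Td\le0,\ i\in I^*\}$ is at most a constant times the largest of these violations. So $h=d+w$, with $d$ in the cone and $w=O(\|h\|^2)$.

The pair $(d,w)$ does not satisfy (2). Hence some $i\in I^*$ has $a_i^Td=0$ and $a_i^Tw+\frac12d^TH_id\ge0$. For this $i$,

$$
g_i(x^*+h)=a_i^Tw+\tfrac12d^TH_id+O(\|h\|^3)\ge-C\|h\|^3,
$$

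with $C$ independent of $h$. ∎

The next arguments use the resisting oracle technique [16]. Fix a smooth function $\chi:\mathbb R^n\to[0,1]$ with $\chi(0)=1$ and with support in the open unit ball.

**Theorem 6.2.** *Apply a safe method on $\mathcal P(p,L)$ to any problem in $\mathcal P(p,L_0)$, where $L_0<L$. Suppose that $\Theta(r)=O(r^\gamma)$ with $\gamma>0$. Then there is $c'>0$ such that the distances (3) satisfy, for all $j$,*

$$
r_{j+1}\ge c'r_j^{(p+1)/\gamma}\quad\text{if }\gamma\le p+1,\qquad\quad
r_j\ge c'(j+1)^{-(p+1)/(\gamma-p-1)}\quad\text{if }\gamma>p+1 .
$$

**Proof.** Let $M_\chi$ be a Lipschitz constant of the $p$th derivative of $\chi$, and put $\kappa=(L-L_0)/M_\chi$.

Suppose that $r_{j+1}<r_j$. Then $\|y^{j+1}-x^*\|=r_{j+1}$, and $y^{j+1}$ is at distance at least $\rho=r_j-r_{j+1}$ from every earlier point. Add to each constraint the function

$$
\kappa\rho^{p+1}\chi\big((x-y^{j+1})/\rho\big).
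$$

This function is nonnegative and vanishes near $y^0,\dots,y^j$. The new problem therefore belongs to $\mathcal P(p,L)$, and the method chooses the same point $y^{j+1}$ on it. Safety gives

$$
\kappa\rho^{p+1}<\delta(y^{j+1})\le\Theta(r_{j+1}).
$$

Put $\beta=\gamma/(p+1)$. All $r_j$ lie in $(0,r_0]$, so there is a constant $C$ with

$$
r_j\le r_{j+1}+Cr_{j+1}^\beta\qquad\text{for all } j.
$$

If $\beta\le1$, the right side is at most $(r_0^{1-\beta}+C)r_{j+1}^\beta$, which proves the first bound. If $\beta>1$, then

$$
r_{j+1}^{1-\beta}-r_j^{1-\beta}\le(\beta-1)r_{j+1}^{-\beta}(r_j-r_{j+1})\le(\beta-1)C,
$$

and summation proves the second. ∎

Lemma 6.1 and Theorem 6.2 together give the converse of Theorem 5.3.

**Corollary 6.3.** *Let $L_0<L$. Every safe method on $\mathcal P(p,L)$ has the following properties on every problem in $\mathcal P(p,L_0)$.*

(1) *If $p=2$ and MFCQ fails at $x^*$, then $r_{j+1}\ge c'r_j^{3/2}$. The order per evaluation is at most $3/2$.*

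(2) *If $p=2$ and (A4) fails at $x^*$, then $r_{j+1}\ge c'r_j$. Convergence to $x^*$ is at best linear.*

(3) *If $p=1$ and MFCQ fails at $x^*$, then $r_{j+1}\ge c'r_j$.*

The methods of [18,19,24] have strictly feasible iterates, but they may evaluate $G$ at infeasible trial points. The next theorem covers such methods. Their iterates are counted among their evaluation points.

**Theorem 6.4.** *Let a problem satisfy (A1) and (A2), and suppose that (A4) fails at a point $x^*$ in the closure of $E$. Then there is $\tilde L$ with the following property. For every method on $\mathcal P(2,\tilde L)$, safe or not, and every positive sequence $\varepsilon_j\to0$, there is a problem $(f,\tilde G)\in\mathcal P(2,\tilde L)$ such that:*

(1) *$\tilde G$ and $G$ have the same values and first two derivatives at $x^*$. In particular, (A3) is preserved if it holds.*

(2) *$x^*$ lies in the closure of $\tilde E=\{x\mid\tilde G(x)<0\}$.*

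(3) *For all large $j$, $y^j\in\tilde E$ implies $\|y^j-x^*\|\ge\varepsilon_j$.*

**Proof.** Take $x^*=0$. Since (A4) fails, $I^*\ne\emptyset$ and $x^0\ne0$. By Lemma 6.1 there are $C>0$ and $\rho<\|x^0\|/2$ such that $\delta(x)\le C\|x\|^3$ for $\|x\|\le\rho$. Let $\psi$ have a Lipschitz Hessian, equal $(C+1)\|x\|^3$ for $\|x\|\le\rho$, and vanish for $\|x\|\ge2\rho$.

*Closing the strictly feasible set near $0$.* Choose $\xi_l\in E$ with $\|\xi_1\|\le\rho/2$ and $\|\xi_{l+1}\|<\|\xi_l\|/4$. The open balls $U_l$ with centres $\xi_l$ and radii $\|\xi_l\|/2$ are disjoint. Put

$$
\chi_l(x)=\|\xi_l\|^3\chi\big(2(x-\xi_l)/\|\xi_l\|\big).
$$

The function $\psi-\delta$ is positive on the closure of $U_l$. Let $1/\tau_l$ be the maximum of $\chi_l/(\psi-\delta)$ there. It is attained at some $\zeta_l\in U_l$. Since $\delta(\xi_l)>0$, we have $\tau_l\le C+1$. Define

$$
\hat g_i=g_i+\psi-\sum_l\tau_l\chi_l,\qquad i=1,\dots,m .
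$$

The terms of the sum have disjoint supports and uniformly bounded third derivatives, and the sum converges in $C^2$. Hence $f$ and the $\hat g_i$ have Lipschitz Hessians, with a constant $\hat L$ that does not depend on the method. The derivatives up to order two at $0$ are unchanged. Moreover, $\max_i\hat g_i\ge0$ for $\|x\|\le\rho$, with equality at each $\zeta_l$. Put $\tilde L=\hat L+2$.

*Reopening it.* Choose integers $1\le j_1<j_2<\cdots$ such that $\varepsilon_j<\|\xi_l\|/2$ for $j\ge j_l$. We run the method and modify the constraints in stages $j=1,2,\dots$, starting from $\hat G$. The following property holds at the start of stage $j$:

> For each $l$ with $j_l\ge j$, the maximum of the constraints is nonnegative on $U_l$, and it vanishes at a marked point $\zeta_l\in U_l\setminus\{y^0,\dots,y^{j-1}\}$.

The point $y^j$ is determined by the earlier answers. Stage $j$ consists of two operations, after which the evaluation at $y^j$ is answered.

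(a) Suppose that $y^j$ equals a marked point $\zeta_l$ with $j_l\ge j$. Take a closed ball in $U_l$, centred at $\zeta_l$, that misses $y^0,\dots,y^{j-1}$. Compose the constraints with a smooth diffeomorphism $\Phi$ that moves $\zeta_l$ and is the identity outside this ball. Mark $\Phi^{-1}(\zeta_l)$ in place of $\zeta_l$.

(b) Suppose that $j=j_l$. Subtract from all constraints a smooth nonnegative function that is positive at $\zeta_l$ and has its support in $U_l\setminus\{y^0,\dots,y^j\}$.

These operations preserve the stated property and all earlier answers. We take $\Phi$ close to the identity in $C^3$, and the subtracted function small in $C^3$. In this way each operation changes the constraints by at most $2^{-j}$ in $C^2$, and raises the Lipschitz constant of their Hessians by at most $2^{-j}$.

The constraints therefore converge in $C^2$ to a map $\tilde G$ with $\tilde L$-Lipschitz Hessians, and (1) holds. We have $\tilde G=G$ outside the ball of radius $2\rho$, so (A1) holds as well. On $(f,\tilde G)$ the method produces the constructed points $y^j$.

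By (b), every $U_l$ meets $\tilde E$, which gives (2). Finally, let $y^j\in\tilde E$ and $\|y^j\|\le\rho$. Then $y^j\in U_l$ for some $l$ with $j>j_l$. Hence $\|y^j\|>\|\xi_l\|/2>\varepsilon_j$, which gives (3). ∎

The set $\tilde E$ in this proof is disconnected, and the problem depends on the method. Corollary 6.3, by contrast, applies to each given problem.

The last result shows that the superlinear bound of Theorem 6.2 is attained for every $p\ge2$ when MFCQ fails. We write $\Theta(r)\asymp r^\gamma$ if the ratio stays between two positive constants for small $r$.

**Theorem 6.5.** *Let $p\ge2$ and $L_0<L$. Consider a problem in $\mathcal P(p,L_0)$ and a point $x^*\in D$ at which (A3) holds and MFCQ fails. Exactly one of the following occurs.*

(1) *$\Theta(r)=O(r^{p+1})$, and no safe method on $\mathcal P(p,L)$ converges to $x^*$ faster than linearly.*

(2) *$\Theta(r)\asymp r^\gamma$ for a rational $\gamma\in[2,p+1)$, and no safe method on $\mathcal P(p,L)$ has order above $(p+1)/\gamma$. This order is attained, from all strictly feasible points near $x^*$, by a safe method with polynomial subproblems and a sufficiently small fixed trust radius.*

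**Proof.** Replacing the $g_i$ by their Taylor polynomials of degree $p$ at $x^*$ changes $\Theta$ by $O(r^{p+1})$. The resulting function of $r$ is nonnegative and semialgebraic. By the Puiseux expansion [5], it either vanishes near $0$ or is asymptotic to a positive multiple of a rational power of $r$. This gives the two alternatives, and $\gamma\ge2$ by Lemma 6.1. The lower bounds follow from Theorem 6.2.

It remains to give the method in case (2). Put $M=L/(p+1)!$ and fix a radius $\rho>0$. At $z\in E$, let $\pi_i$ be the Taylor polynomial of $g_i$ of degree $p$. Let $\hat x$ solve

$$
\min\ \pi_0(y)+M\|y-z\|^{p+1}\quad\text{s.t.}\quad\|y-z\|\le\rho,\quad\pi_i(y)\le M\|y-z\|^{p+1}\ \ (i\ge1).
$$

Let the next point $z^+$ be a point nearest to $\hat x$ in the closed set

$$
Y=\{y\mid\pi_i(y)+2M\|y-z\|^{p+1}\le0,\ i\ge1\}.
$$

Since $z\in Y\subset E$, this method is well defined and safe.

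We estimate $e=\|\hat x-x^*\|$ by a growth argument of the kind used by Anitescu [2]. Choose $\rho$ so that (A3) holds within distance $2\rho$ of $x^*$ and $2^{p+2}M(2\rho)^{p-1}<c$. If $r=\|z-x^*\|\le\rho$, then $x^*$ is feasible for the subproblem. Hence

$$
f(\hat x)-f(x^*)\le2Mr^{p+1},\qquad g_i(\hat x)\le2M(r+e)^{p+1}\quad(i\ge1).
$$

By (A3), $ce^2\le2M(r+e)^{p+1}$. The choice of $\rho$ excludes $e\ge r$, so $e=O(r^{(p+1)/2})$.

For a large constant $R$ and small $r$, the relation $\Theta(r)\asymp r^\gamma$ provides a point $y$ with

$$
\|y-x^*\|\le Rr^{(p+1)/\gamma}\le r,\qquad\delta(y)\ge3M(2r)^{p+1}.
$$

This point belongs to $Y$. Since $\gamma\ge2$, we conclude that

$$
\|z^+-x^*\|\le2e+\|y-x^*\|=O(r^{(p+1)/\gamma}).\qquad∎
$$

## 7. Examples

**Example 7.1** (vertex of a cone). Consider

$$
\min\ 2x_1+x_2\quad\text{s.t.}\quad x_2^2+x_3^2-x_1^2\le0,\quad-x_1\le0 .
$$

Since $f\ge x_1$ on $D$, (A1) holds for every $x^0\in E$. Assumption (A2) holds for every $L>0$.

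At a nonzero feasible point MFCQ holds. The KKT equations there force $\lambda_1>0$ and $x=(1,-\frac12,0)/\lambda_1$, which contradicts complementarity. Hence $x^*=0$ is the only Fritz John point. It is not a KKT point, because the second component of the KKT equation there reads $1=0$.

The maximum in (A3) is positive on the unit sphere, so (A3) follows by homogeneity. Condition (2) holds with $d=(1,0,0)$ and $w=0$. Therefore, from every strictly feasible starting point, Algorithm 2.2 converges to $0$ with order $3/2$ per evaluation. No safe method on $\mathcal P(2,L)$ has a higher order on this problem.

**Example 7.2** (cusps). For an integer $\gamma\ge2$, consider

$$
\min\ x_1\quad\text{s.t.}\quad-x_1\le0,\quad x_2-x_1^\gamma\le0,\quad-x_2-x_1^\gamma\le0 .
$$

If necessary, modify the power for $|x_1|\ge2$ so that its second derivative is globally Lipschitz. Take $L$ above the resulting constant.

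The origin is a KKT point, and (A3) holds even with linear growth. MFCQ fails, and $\Theta(r)=r^\gamma$ for $r\le1$. For safe methods on $\mathcal P(2,L)$ we obtain three different behaviours.

| $\gamma$ | Condition (2) | Convergence to the origin |
|---|---|---|
| $2$ | holds | the best order per evaluation is exactly $3/2$ |
| $3$ | fails | at best linear |
| $\ge4$ | fails | $r_j\ge c'(j+1)^{-3/(\gamma-3)}$ |

Problem 13 of Hock and Schittkowski [9] has the constraints $0\le x_2\le(1-x_1)^3$. At its solution $\Theta(r)=O(r^3)$, so the second row applies to it as well.

## 8. Conclusions

For data with Lipschitz Hessians and a solution satisfying the Fritz John second-order sufficient condition, condition (2) is the exact requirement on the constraints for superlinear convergence of deterministic safe methods. Linear independence, MFCQ, strict complementarity and the existence of KKT multipliers can all be dropped. When (2) holds and MFCQ fails, the best order per evaluation is $3/2$, and a QP-free descent method attains it. Theorem 6.4 shows that, even with infeasible evaluations, no weaker condition on the first two derivatives at the solution guarantees any rate for strictly feasible iterates.

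The results are asymptotic. Algorithm 2.2 needs second derivatives and a bound $L$, and we have not tested it numerically. We do not claim that its order is optimal when MFCQ holds. In view of Remark 5.4, it would be useful to identify classes of constraints for which a suitable probe can be computed in polynomial time.
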